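# Almost First Order Error Estimates for the State in Three-Dimensional Elliptic Optimization Problems with State Constraints on Arbitrary Interior Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed control of Poisson's equation on a convex polyhedron in $\mathbb R^3$, discretized by linear finite elements on quasi-uniform meshes. The state is bounded pointwise on an arbitrary compact subset $K$ of a fixed interior subdomain. The Lagrange multiplier is then merely a measure, and in general the controls converge in $L^2$ with order at most $1/2$. Assuming a Slater point and nothing about the active set, we prove the rate $h|\ln h|^{1/2}$ for the states in $H^1$ and locally in $L^\infty$, and for the controls in $L^p$, $p<3/2$. The constant depends on $K$ and the bounds only through the Slater condition. In particular, it is independent of the number and spacing of the constraint points. For piecewise $C^2$ sets and bounds, the rate persists when the constraints are discretized. Examples show that the power of $h$ is sharp, and that in two dimensions a uniform estimate of almost second order fails already for two constraint points.

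## 1. Introduction

For an elliptic equation, the Aubin–Nitsche argument doubles the order of convergence when the error is measured in a weaker norm. We ask whether this doubling survives pointwise state constraints. The model problem is

$$(\mathbb P)\qquad \min\ J(q,u)=\tfrac12\|u-u^d\|^2+\tfrac\alpha2\|q\|^2\quad\text{s.t.}\quad\begin{cases}-\Delta u=q\ \text{ in }\Omega,\quad u=0\ \text{ on }\partial\Omega,\\ u^-\le u\le u^+\ \text{ on }K,\end{cases}$$

where $\Omega\subset\mathbb R^d$ and $K$ is compact. The set $K$ may be a subdomain, a surface, a curve or a cloud of points. Replacing the state equation by its linear finite element approximation gives a problem $(\mathbb P_h)$. We write $\ell_h=|\ln h|+1$.

For measure-valued multipliers, Deckelnick and Hinze [6] and Meyer [13] proved the order $h^{2-d/2-\varepsilon}$ for the control in $L^2$. The state inherits this order, which is essentially $h^{1/2}$ for $d=3$. The rate $h\ell_h$ is known if the continuous and discrete controls are uniformly bounded [10, Corollary 3.3]. Casas, Mateos and Vexler [4] obtained it for constraints on the whole domain and regular data, where the multiplier lies in $H^{-1}$. The analysis of fourth order reformulations surveyed in [1] likewise uses additional regularity. Such regularity is not available for general $K$: in three dimensions, no nonzero multiplier carried by a finite set or a smooth curve lies in $H^{-1}$.

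Leykekhman, Meidner and Vexler [11] showed that the order does double for a fixed finite set of equality constraints. Neitzel and Wollner [14], whose paper is our starting point, considered inequality constraints in $N$ points that may vary with the mesh. Denoting the exact state of that problem by $\bar u_N$, they proved

$$\|\bar u_N-\bar u_h\|\le C_{h,N}\,h^{4-d}\ell_h^{7-2d}.\tag{1.1}$$

Their constant involves the multiplier of a dual problem and may degenerate when points approach each other. They bounded it for a fixed set of points and for weakly active constraints. Whether (1.1) holds with a uniform constant in general was left open.

We settle this question on convex polytopes with quasi-uniform meshes. For $d=3$ the answer is affirmative, and $K$ need not be finite. If $K$ lies in a fixed $\Omega_0\Subset\Omega$ and a Slater point exists, Theorem 10 gives, for small $h$ and $p<3/2$,

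$$\|\bar u-\bar u_h\|_{H^1(\Omega)}+\|\bar u-\bar u_h\|_{L^\infty(\Omega_0)}+\|\bar q-\bar q_h\|_{L^p(\Omega)}\le Ch\ell_h^{1/2}.\tag{1.2}$$

The constraints enter $C$ only through the Slater condition. We assume no strict complementarity and no regularity of the multiplier or the active set. To our knowledge, no order above $1/2$ was known in this generality. For $d=2$ the answer is negative: two constraint points can produce an error of size $h$ (Theorem 16).

The proof does not bound the total variation of a dual multiplier. We write the difference of the primal multipliers, up to a defect, as a nonnegative measure times the error. This imitates the usual linearization of monotone equations; see [9] for a duality argument for regularized obstacle problems. The resulting dual problem is a linear fourth order equation with an unknown measure as its coefficient, and we prove a weighted estimate that holds for every such measure. It rests on the weighted positivity of $\Delta^2$ in $\mathbb R^3$ found by Mayboroda and Maz'ya [12] in their work on biharmonic functions in arbitrary domains. The weight matches the decay of the finite element error away from a point load.

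Sections 2 and 3 describe the continuous and discrete problems. Section 4 provides pointwise finite element estimates and the weighted inequality. Section 5 treats the dual problem and proves (1.2). Section 6 contains the consequences for finitely many and for discretized constraints, and Section 7 the lower bounds.

## 2. The Continuous Problem and its Optimality System

Let $\Omega\subset\mathbb R^d$ be a bounded convex polytope. Sections 2 and 3 and Lemma 4 hold for $d\in\{2,3\}$. After that, $d=3$ until Section 7. We fix nonempty open sets $\Omega_0\Subset\Omega_1\Subset\Omega_2\Subset\Omega$ and a point $y_0\in\Omega_0$. We also fix $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\Omega_1$.

The norm and scalar product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. The space $\mathcal M$ of finite signed Borel measures on $\Omega_0$ carries the total variation norm, and $\langle\mu,v\rangle=\int v\,d\mu$.

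By convexity, $S=(-\Delta)^{-1}$ is an isomorphism from $L^2(\Omega)$ onto $W=H^2(\Omega)\cap H^1_0(\Omega)\subset C(\bar\Omega)$. For $\alpha>0$, the form

$$a(u,v)=\alpha(\Delta u,\Delta v)+(u,v)$$

is therefore coercive on $W$.

In $(\mathbb P)$, let $u^d\in L^2(\Omega)$, let $K\subset\Omega_0$ be compact, and let $u^\pm\in C(K)$. One of the bounds may be absent. We assume that there are $q_\tau\in L^2(\Omega)$ and $\tau,\Lambda>0$ with

$$u^-+\tau\le Sq_\tau\le u^+-\tau\ \text{ on }K,\qquad \|u^d\|+\|q_\tau\|+\tau^{-1}\le\Lambda.\tag{2.1}$$

Finally, we fix $p\in[6/5,3/2)$. Estimates in $L^p$ for smaller $p$ follow from Hölder's inequality.

*Unless stated otherwise, the positive constants $c$, $C$ and $h_0$ depend only on $\Omega$, the sets $\Omega_i$, $\alpha$, $p$, $\Lambda$, and the shape regularity and quasi-uniformity of the meshes. We always assume $h\le h_0$.*

**Lemma 1.** *Problem $(\mathbb P)$ has a unique solution $(\bar q,\bar u)$. A feasible pair is optimal if and only if there is $\bar\mu=\bar\mu^+-\bar\mu^-$, with $\bar\mu^\pm\ge0$ supported in $\{x\in K:\bar u(x)=u^\pm(x)\}$, such that*

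$$a(\bar u,v)+\langle\bar\mu,v\rangle=(u^d,v)\qquad\forall v\in W.\tag{2.2}$$

*For every such multiplier, $\|\bar q\|+\|\bar\mu\|_{\mathcal M}\le C$.*

*Proof.* Existence, uniqueness and the multiplier rule are standard under (2.1); see [3]. Comparing the cost with that of $q_\tau$ bounds $\|\bar q\|$. Testing (2.2) with $\bar u-Sq_\tau$ gives $\tau\|\bar\mu\|_{\mathcal M}\le\langle\bar\mu,\bar u-Sq_\tau\rangle\le C$. ∎

## 3. The Discrete Problem and its Optimality System

Let $\{\mathcal T_h\}$ be a conforming, shape regular and quasi-uniform family of simplicial meshes of $\Omega$. Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, $I_h$ the nodal interpolant, and $R_h$ the Ritz projection. The operator $S_h=R_hS$ satisfies the standard estimates [2]

$$\|(S-S_h)q\|+h\|\nabla(S-S_h)q\|+h^{d/2}\|(S-S_h)q\|_{L^\infty(\Omega)}\le Ch^2\|q\|.\tag{3.1}$$

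The Green's function $g_y$ and its approximation $g_{y,h}=R_hg_y$ satisfy $(Sq)(y)=(g_y,q)$ and $(S_hq)(y)=(g_{y,h},q)$. Hence $\|g_y\|+\|g_{y,h}\|\le C$. We extend $S$ and $S_h$ to measures by $S\mu=\int g_y\,d\mu(y)$ and $S_h\mu=\int g_{y,h}\,d\mu(y)$.

The discrete problem is

$$(\mathbb P_h)\qquad\min_{q\in L^2(\Omega)}J(q,S_hq)\quad\text{s.t.}\quad u^-\le S_hq\le u^+\ \text{ on }K.$$

The replacement of an infinite set $K$ by finitely many points is treated in Section 6.2.

**Lemma 2.** *Problem $(\mathbb P_h)$ has a unique solution $\bar q_h$, with state $\bar u_h=S_h\bar q_h$. A feasible pair is optimal if and only if there is $\bar\mu_h=\bar\mu_h^+-\bar\mu_h^-$, with $\bar\mu_h^\pm\ge0$ supported in $\{x\in K:\bar u_h(x)=u^\pm(x)\}$, such that*

$$\alpha\bar q_h=-S_h\lambda_h,\qquad\lambda_h:=\bar u_h-u^d+\bar\mu_h.\tag{3.2}$$

*For every such multiplier, $\|\bar q_h\|+\|\bar\mu_h\|_{\mathcal M}\le C$.*

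*Proof.* By (3.1), $q_\tau$ is a Slater point of $(\mathbb P_h)$ with margin $\tau/2$. Now argue as in Lemma 1. ∎

Since $\bar q_h\in V_h$, restricting the controls to $V_h$ gives the same solution.

**Remark 3.** Constraints on all of $\bar\Omega$ are included if the bounds are continuous, satisfy (2.1) there, and obey $u^-<0<u^+$ on $\partial\Omega$. Indeed, the optimal controls are bounded in $L^2$, so

$$|\bar u(x)|+|\bar u_h(x)|\le C\big(\operatorname{dist}(x,\partial\Omega)^{1/2}+h^{1/2}\big).$$

For small $h$ the constraints are thus inactive in a fixed boundary strip, and by convexity they can be dropped there. In this case $\Omega_0$ and $h_0$ depend on the bounds.

## 4. Auxiliary Results

We use three published estimates. The interior maximum norm estimate of Schatz and Wahlbin [15], combined with interpolation and (3.1), gives for $w\in W$ and $2\le s\le\infty$

$$\|w-R_hw\|_{L^\infty(\Omega_0)}\le C_s\,\ell_hh^{2-d/s}\big(\|w\|_{W^{2,s}(\Omega_2)}+\|w\|_{H^2(\Omega)}\big).\tag{4.1}$$

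Let $M$ be the Hardy–Littlewood maximal operator, applied to functions extended by zero. For convex polytopes and quasi-uniform meshes, Diening, Rolfes and Salgado [7, Theorem 3.1] proved

$$|\nabla R_hv|\le C\,M[\nabla v]\quad\text{a.e. in }\Omega,\qquad v\in W_0^{1,1}(\Omega).\tag{4.2}$$

Finally, $|\nabla g_y(z)|\le C|z-y|^{-2}$ in convex domains in $\mathbb R^3$ [8, Theorem 3.3]. Recall that $M[|\cdot-y|^{-\beta}]\le C_\beta|\cdot-y|^{-\beta}$ in $\mathbb R^3$ for $0<\beta<3$. Thus (4.2) yields, for $d=3$,

$$|\nabla g_y(z)|+|\nabla g_{y,h}(z)|\le C|z-y|^{-2}\quad\text{for a.e. }z\in\Omega.\tag{4.3}$$

**Lemma 4.** *For $f\in L^2(\Omega)$,*

$$\|(S^2-S_h^2)f\|+\|(S^2-S_h^2)f\|_{L^\infty(\Omega_0)}\le Ch^2\ell_h\|f\|.\tag{4.4}$$

*If $d=3$, then $\|g_y-g_{y,h}\|_{L^p(\Omega)}\le Ch$ for all $y\in\Omega_0$.*

*Proof.* Write $(S^2-S_h^2)f=(I-R_h)S^2f+S_h(S-S_h)f$. Interior $H^4$ regularity gives $\|S^2f\|_{W^{2,\infty}(\Omega_2)}\le C\|f\|$. So (4.4) follows from (3.1) and from (4.1) with $s=\infty$.

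For the second claim, let $s=p'\in(3,6]$. Interior $W^{2,s}$ regularity and (4.1) give

$$|(g_y-g_{y,h},f)|=|((S-S_h)f)(y)|\le C\ell_hh^{2-3/s}\|f\|_{L^s}\le Ch\|f\|_{L^s}.\qquad∎$$

From now on $d=3$. We set

$$k_h(t)=\frac{h^2\ln(2+t/h)}{h+t}.$$

**Lemma 5.** *Let $y\in\Omega_0$. Let $w\in W$ satisfy $\|w\|_{H^2(\Omega)}\le1$ and $|D^2w(z)|\le|z-y|^{-1}$ a.e. in $\Omega_2$. Then*

$$|(w-R_hw)(x)|\le Ck_h(|x-y|)\qquad\forall x\in\Omega_0.$$

*Proof.* For an element $T\subset\Omega_2$ and $z\in T$, the hypothesis gives

$$\|D^2w\|_{L^2(T)}\le\frac{Ch^{3/2}}{h+|z-y|}.\tag{4.5}$$

For a.e. $z\in T$, the value $\nabla w(z)$ differs from the mean of $\nabla w$ over $T$ by at most

$$C\int_T|z-\xi|^{-2}|D^2w(\xi)|\,d\xi\le Ch\,M[|\cdot-y|^{-1}](z).$$

That mean differs from $\nabla I_hw|_T$ by at most $Ch^{-1/2}\|D^2w\|_{L^2(T)}$. Hence $|\nabla(w-I_hw)(z)|\le Ch/|z-y|$ on $T$.

The elements not contained in $\Omega_2$ keep a fixed distance from $\Omega_1$. On $\Omega_1$ they contribute at most $C\|\nabla(w-I_hw)\|\le Ch$ to $M[\nabla(w-I_hw)]$. Put $E=w-R_hw$ and $v_h=R_h(w-I_hw)$, so that $E=(w-I_hw)-v_h$. By (4.2),

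$$|\nabla v_h(z)|+|\nabla E(z)|\le\frac{Ch}{|z-y|}\quad\text{a.e. in }\Omega_1.\tag{4.6}$$

Let $t=|x-y|$, and let $T$ meet the ball $B=B_h(x)$. Since $\nabla v_h$ is constant on $T$, averaging (4.6) gives $|\nabla v_h|\le Ch/(h+t)$ on $T$. By (4.5),

$$\|w-I_hw\|_{L^\infty(T)}\le Ch^{1/2}\|D^2w\|_{L^2(T)}\le \frac{Ch^2}{h+t}.$$

The oscillation of $E$ over $B$ is therefore at most $Ch^2/(h+t)$.

It remains to bound the mean of $E$ over $B$. Let $\tilde g=S(|B|^{-1}1_B)$. This is the Newtonian potential of a uniformly charged ball plus a harmonic function that is bounded in $L^2(\Omega)$. Thus $|D^2\tilde g(z)|\le C(h+|z-x|)^{-3}$ in $\Omega_2$. A cutoff argument and $H^2$ regularity bound $\tilde g$ in $H^2$ outside any fixed neighborhood of $\bar\Omega_0$. Consequently,

$$|\nabla(\tilde g-I_h\tilde g)(z)|\le\frac{Ch}{(h+|z-x|)^3}\ \text{ in }\Omega_1,\qquad\|\nabla(\tilde g-I_h\tilde g)\|_{L^2(\Omega\setminus\Omega_1)}\le Ch.$$

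Galerkin orthogonality, (4.6) and $\|\nabla E\|\le Ch$ now give

$$\Big|\frac1{|B|}\int_BE\Big|=|(\nabla(\tilde g-I_h\tilde g),\nabla E)|\le Ch^2+Ch^2\int_{\mathbb R^3}\frac{dz}{(h+|z-x|)^3|z-y|}.$$

By Newton's theorem, the integral equals

$$4\pi\int_0^\infty \frac{s^2\,ds}{(h+s)^{3}\max\{s,t\}}\le C\,\frac{\ln(2+t/h)}{h+t}.\qquad∎$$

Next we compare $\bar u_h$ with the function obtained by solving the adjoint and state equations exactly for the discrete right-hand side:

$$\hat q=-\alpha^{-1}S\lambda_h,\qquad\hat u=S\hat q\in W.$$

By construction,

$$a(\hat u,v)+\langle\bar\mu_h,v\rangle=(u^d+\hat u-\bar u_h,v)\qquad\forall v\in W.\tag{4.7}$$

For $\varepsilon>0$ and a nonnegative $\nu\in\mathcal M$, define

$$\eta_{\varepsilon,\nu}(x)=\int\frac{\varepsilon^2}{\varepsilon+|x-y|}\,d\nu(y).$$

Note that $\eta_{\varepsilon,\nu}\le\varepsilon\|\nu\|_{\mathcal M}$.

**Lemma 6.** *We have $\|\hat q-\bar q_h\|_{L^p(\Omega)}+\|\hat u-\bar u_h\|_{H^1(\Omega)}\le Ch$. Moreover,*

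$$|\hat u-\bar u_h|\le\eta_{\varepsilon,\nu}\ \text{ in }\Omega_0,\qquad\text{where }\ \varepsilon=h\ell_h^{1/2},\quad\nu=C(|\bar\mu_h|+\delta_{y_0}).\tag{4.8}$$

*Proof.* Since $\alpha(\bar q_h-\hat q)=(S-S_h)\lambda_h$, the $L^p$ bound follows from (3.1) and Lemmas 2 and 4. The $H^1$ bound follows from

$$\hat u-\bar u_h=S(\hat q-\bar q_h)+(S-S_h)\bar q_h$$

and the embedding $L^{6/5}\subset H^{-1}$.

For (4.8) we use $\alpha(\bar u_h-\hat u)=(S^2-S_h^2)\lambda_h$. By (4.4), the part $\bar u_h-u^d$ of $\lambda_h$ contributes at most $C\varepsilon^2$. The contribution of $\bar\mu_h$ at $x\in\Omega_0$ is the integral, with respect to $d\bar\mu_h(y)$, of

$$(g_x,g_y)-(g_{x,h},g_{y,h})=\big((I-R_h)Sg_y\big)(x)+\big((I-R_h)Sg_{x,h}\big)(y).\tag{4.9}$$

Let $g$ be $g_y$ or $g_{y,h}$, extended by zero, and let $\Gamma(z)=(4\pi|z|)^{-1}$. The function $Sg-\Gamma*g$ is harmonic in $\Omega$ and bounded in $L^2(\Omega)$. By (4.3),

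$$|D^2(\Gamma*g)(z)|\le C\int_{\mathbb R^3}|z-\xi|^{-2}|\xi-y|^{-2}\,d\xi\le\frac C{|z-y|}.$$

So Lemma 5 applies to a fixed multiple of $Sg$. It bounds both terms on the right of (4.9) by $Ck_h(|x-y|)$; for the second term, exchange $x$ and $y$. Finally, for $0<t\le\operatorname{diam}\Omega$,

$$\varepsilon^2+k_h(t)\le C\min\{\varepsilon,\varepsilon^2/t\}\le\frac{C\varepsilon^2}{\varepsilon+t}.\qquad∎$$

For functions vanishing near the origin, the next lemma is a case of the weighted identity of Mayboroda and Maz'ya [12]. We need the contribution of the origin as well, so we give a proof.

**Lemma 7.** *If $f\in H^2(\mathbb R^3)$ has compact support, then $|x|f\in H^2(\mathbb R^3)$ and*

$$\int_{\mathbb R^3}\Delta(|x|f)\,\Delta f\,dx\ge-4\pi f(0)^2.$$

*Proof.* Let $r=|x|$. Since $r^{-1}\in L^2_{\rm loc}$ and $H^2\subset L^\infty$, multiplication by $r$ is continuous on $H^2$ functions supported in a fixed ball. We may therefore assume $f\in C_c^\infty(\mathbb R^3)$. We have $\Delta(rf)=r\Delta f+2f_r+2f/r$. Integration by parts gives

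$$\int f_r\,\Delta f=\int\frac{f_r^2}r,\qquad2\int\frac{f\Delta f}r=\int\frac{\Delta(f^2)-2|\nabla f|^2}r=-4\pi f(0)^2-2\int\frac{|\nabla f|^2}r.$$

Set $v(t,\omega)=f(e^t\omega)$ for $(t,\omega)\in\mathbb R\times\mathbb S^2$. All derivatives of $v$ of positive order decay exponentially as $t\to-\infty$. Hence

$$\begin{aligned}\int\Delta(rf)\Delta f+4\pi f(0)^2&=\int r(\Delta f)^2-2\int\frac{|\nabla f|^2-f_r^2}r\\&=\iint\Big[(v_{tt}+v_t+\Delta_\omega v)^2-2|\nabla_\omega v|^2\Big]\,dt\,d\omega\\&=\iint\Big[v_{tt}^2+v_t^2+2|\nabla_\omega v_t|^2+(\Delta_\omega v)^2-2|\nabla_\omega v|^2\Big]\,dt\,d\omega.\end{aligned}$$

This is nonnegative, because the smallest positive eigenvalue of $-\Delta_\omega$ on $\mathbb S^2$ is $2$. ∎

## 5. An Error Estimate that is Uniform in the Constraint Set

On $W$ we use the norm

$$\|v\|_X=\|v\|_{L^\infty(\Omega)}+\|\Delta v\|_{L^p(\Omega)}.$$

Since $\|\nabla v\|^2=-(\Delta v,v)$, we have $c\|v\|_{H^1}\le\|v\|_X\le C\|v\|_{H^2}$.

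### 5.1. The Dual Problem

Let $\kappa\in\mathcal M$ be nonnegative, and let $F$ be a linear functional on $W$ with $|F(v)|\le\|v\|_X$. The dual problem is to find $\tilde u\in W$ such that

$$(\mathbb P_D)\qquad a(\tilde u,v)+\int\tilde u\,v\,d\kappa=F(v)\qquad\forall v\in W.$$

The Lax–Milgram lemma gives a unique solution, and $\|\tilde u\|_{H^2}\le C$ independently of $\kappa$.

**Theorem 8.** *With a constant independent of $\kappa$ and $F$,*

$$\sup_{y\in\Omega_0}\int\frac{\tilde u(x)^2}{|\tilde u(x)|+|x-y|}\,d\kappa(x)\le C.$$

*The integrand is understood to be zero where $\tilde u(x)=0$.*

*Proof.* Fix $y\in\Omega_0$ and take it as the origin. For $\rho>|\tilde u(0)|$, define

$$f_\rho=\frac{\zeta\tilde u}{\rho+|x|}\in H^2(\mathbb R^3),\qquad m(\rho)=\rho\,\|\Delta f_\rho\|^2.$$

Then $|f_\rho(0)|\le1$. Fix $\rho_1>|\tilde u(0)|$ and put $m^*=\sup_{\rho\ge\rho_1}m(\rho)$. This number is finite, since $\|f_\rho\|_{H^2}\le C(\rho_1)/\rho$ for $\rho\ge\rho_1$. The constants below do not depend on $\rho_1$ or $y$.

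*Step 1: testing the dual equation.* We take $v=f_\rho$ in $(\mathbb P_D)$. Since $\zeta\tilde u=\rho f_\rho+|x|f_\rho$, Lemma 7 gives

$$(\Delta(\zeta\tilde u),\Delta f_\rho)\ge m(\rho)-4\pi.$$

Outside $\Omega_1$, the weight $(\rho+|x|)^{-1}$ and its first two derivatives are bounded uniformly in $\rho$. Thus $|(\Delta((1-\zeta)\tilde u),\Delta f_\rho)|\le C$. Also $(\tilde u,f_\rho)\ge0$. Therefore

$$\alpha\,m(\rho)+\int\frac{\tilde u^2}{\rho+|x|}\,d\kappa\le C+\|f_\rho\|_X.\tag{5.1}$$

*Step 2: estimating the test function.* Every compactly supported $f\in H^2(\mathbb R^3)$ satisfies $\|\nabla f\|_{L^6}\le C\|\Delta f\|_{L^2}$. By Morrey's inequality, it also satisfies $|f(x)-f(0)|\le C|x|^{1/2}\|\Delta f\|_{L^2}$. For $R\ge\rho_1$ it follows that

$$\|f_R\|_{L^\infty(B_R)}+R^{-1/2}\|\nabla f_R\|_{L^2(B_R)}+R^{1/2}\|\Delta f_R\|_{L^2(B_R)}\le C(1+m^*)^{1/2}.\tag{5.2}$$

Let $\rho\ge\rho_1$ and $R_j=2^j\rho$. Set $A_0=B_\rho$ and $A_j=B_{R_j}\setminus B_{R_{j-1}}$ for $j\ge1$. On $A_j$,

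$$f_\rho=\chi_jf_{R_j},\qquad\chi_j=\frac{R_j+|x|}{\rho+|x|},\qquad|D^k\chi_j|\le CR_j^{-k}\quad(k=0,1,2).$$

This includes $j=0$, where $\chi_0=1$. The product rule and (5.2) give

$$\|f_\rho\|_{L^\infty(A_j)}+R_j^{1/2}\|\Delta f_\rho\|_{L^2(A_j)}\le C(1+m^*)^{1/2}.$$

Let $D=\operatorname{diam}\Omega$. Hölder's inequality on $A_j\cap\Omega$ yields

$$\|f_\rho\|_X\le C(1+m^*)^{1/2}\Big(1+\sum_{j\ge0}\min\{R_j,D\}^{\frac3p-\frac32}R_j^{-\frac12}\Big)\le C(1+m^*)^{1/2}.\tag{5.3}$$

The sum is bounded independently of $\rho$ because $3/p>2$.

*Step 3: conclusion.* By (5.1) and (5.3), $\alpha m^*\le C+C(1+m^*)^{1/2}$. Hence $m^*\le C$. Since $\rho_1$ was arbitrary,

$$\|f_\rho\|_{L^\infty}+\int\frac{\tilde u^2}{\rho+|x|}\,d\kappa\le C\qquad\text{for all }\rho>|\tilde u(0)|.$$

Let $\rho\downarrow|\tilde u(0)|$ and undo the translation. Using monotone convergence, we obtain for all $x,y\in\Omega_0$

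$$|\tilde u(x)|\le C\big(|\tilde u(y)|+|x-y|\big),\qquad\int\frac{\tilde u(z)^2}{|\tilde u(y)|+|z-y|}\,d\kappa(z)\le C.$$

The first inequality, with the roles of the two points exchanged, gives $|\tilde u(y)|+|z-y|\le C(|\tilde u(z)|+|z-y|)$ for $z\in\Omega_0$. Together with the second, this proves the claim. ∎

### 5.2. Stability under Approximate Complementarity

**Theorem 9.** *Let $e\in W$, $\sigma\in\mathcal M$ and $r\in L^2(\Omega)$ satisfy*

$$a(e,v)+\langle\sigma,v\rangle=(r,v)\qquad\forall v\in W.\tag{5.4}$$

*Let $\sigma=\sigma^+-\sigma^-$ be the Jordan decomposition. Let $\eta=\eta_{\varepsilon,\nu}$, where $\varepsilon>0$ and $\nu\in\mathcal M$ is nonnegative and nonzero. Suppose that*

$$e\ge-\eta\quad\sigma^+\text{-a.e.},\qquad e\le\eta\quad\sigma^-\text{-a.e.}\tag{5.5}$$

*Then*

$$\|e\|_X\le C\varepsilon\big(\|\sigma\|_{\mathcal M}+\|\nu\|_{\mathcal M}\big)+C\|r\|.$$

*Proof.* Write $\sigma=s|\sigma|$ with $s=\pm1$. The function $\eta$ has a positive lower bound on $\bar\Omega$, so we may define

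$$\kappa=\frac{|\sigma|}{\max\{|e|,\eta\}}\in\mathcal M,\qquad b=e-s\max\{|e|,\eta\}.$$

Then $\sigma=(e-b)\kappa$ and $\eta\kappa\le|\sigma|$. Where $|e|>\eta$, condition (5.5) forces $s=\operatorname{sign}e$, and hence $b=0$, $|\sigma|$-almost everywhere. Where $|e|\le\eta$, we have $|b|\le2\eta$. Equation (5.4) becomes

$$a(e,v)+\int e\,v\,d\kappa=(r,v)+\int b\,v\,d\kappa\qquad\forall v\in W.$$

By the Hahn–Banach theorem, there is a linear $F$ with $|F(v)|\le\|v\|_X$ and $F(e)=\|e\|_X$. Let $\tilde u$ solve $(\mathbb P_D)$ for this $F$ and this $\kappa$. Then

$$\|e\|_X=(r,\tilde u)+\int b\,\tilde u\,d\kappa\le C\|r\|+2\int\eta\,|\tilde u|\,d\kappa.\tag{5.6}$$

For all $x,y\in\Omega_0$,

$$\frac{\varepsilon^2|\tilde u(x)|}{\varepsilon+|x-y|}\le\varepsilon\,\frac{\varepsilon^2}{\varepsilon+|x-y|}+\varepsilon\,\frac{\tilde u(x)^2}{|\tilde u(x)|+|x-y|}.$$

Indeed, if $|\tilde u(x)|\le\varepsilon$, the first term on the right suffices. Otherwise the second suffices, because $t\mapsto t/(t+|x-y|)$ is nondecreasing. Integrating with respect to $d\kappa(x)\,d\nu(y)$ and using Theorem 8, we find

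$$\int\eta\,|\tilde u|\,d\kappa\le\varepsilon\int\eta\,d\kappa+C\varepsilon\|\nu\|_{\mathcal M}\le\varepsilon\|\sigma\|_{\mathcal M}+C\varepsilon\|\nu\|_{\mathcal M}.$$

Inserting this into (5.6) completes the proof. ∎

For comparison, testing (5.4) with $e$ gives only the order $\varepsilon^{1/2}$, in the $H^2$ norm.

### 5.3. The Main Result

**Theorem 10.** *Let $\Omega\subset\mathbb R^3$ be a convex polyhedron with meshes as in Section 3, and let $6/5\le p<3/2$. Let $K\subset\Omega_0$ be compact, and let $u^d\in L^2(\Omega)$ and $u^\pm\in C(K)$ satisfy (2.1). Then, for $h\le h_0$, the solutions of $(\mathbb P)$ and $(\mathbb P_h)$ satisfy*

$$\|\bar u-\bar u_h\|_{H^1(\Omega)}+\|\bar u-\bar u_h\|_{L^\infty(\Omega_0)}+\|\bar q-\bar q_h\|_{L^p(\Omega)}\le Ch\ell_h^{1/2}.$$

*Moreover, for every $v\in W$ with $\Delta v\in L^{p'}(\Omega)$,*

$$|\langle\bar\mu-\bar\mu_h,v\rangle|\le Ch\ell_h^{1/2}\|\Delta v\|_{L^{p'}(\Omega)}.$$

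*The constants $C$ and $h_0$ depend on $K$, $u^\pm$ and $u^d$ only through $\Lambda$.*

*Proof.* Put $e=\bar u-\hat u$, $\sigma=\bar\mu-\bar\mu_h$ and $r=\bar u_h-\hat u$. Subtracting (4.7) from (2.2) gives (5.4). By Lemmas 1, 2 and 6, we have $\|\sigma\|_{\mathcal M}\le C$ and $\|r\|\le Ch$.

Take $\varepsilon$ and $\nu$ from (4.8). We have $\sigma^+\le\bar\mu^++\bar\mu_h^-$. On the support of $\bar\mu^+$ it holds that $\bar u=u^+\ge\bar u_h$. On the support of $\bar\mu_h^-$ it holds that $\bar u\ge u^-=\bar u_h$. On both sets, therefore,

$$e\ge\bar u_h-\hat u\ge-\eta_{\varepsilon,\nu}.$$

In the same way, $e\le\eta_{\varepsilon,\nu}$ on the supports of $\bar\mu^-$ and $\bar\mu_h^+$. This verifies (5.5), and Theorem 9 gives $\|e\|_X\le Ch\ell_h^{1/2}$.

Since $-\Delta e=\bar q-\hat q$, the first assertion follows from Lemma 6 and the triangle inequality. The second follows from $\langle\sigma,v\rangle=(r,v)-a(e,v)$. ∎

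## 6. Implications of Theorems 9 and 10

For a finite set $K_N=\{x_1,\dots,x_N\}\subset\Omega_0$, let $(\mathbb P^N)$ and $(\mathbb P^N_h)$ be the problems $(\mathbb P)$ and $(\mathbb P_h)$ with constraint set $K_N$. We denote their solutions by $(\bar q_N,\bar u_N)$ and $(\bar q_{N,h},\bar u_{N,h})$.

### 6.1. Arbitrarily Many Constraint Points

Theorem 10 with $K=K_N$ gives (1.1) for $d=3$, with a uniform constant and a smaller power of the logarithm.

**Corollary 11.** *If $d=3$ and (2.1) holds on $K_N$, then $\|\bar u_N-\bar u_{N,h}\|_{H^1(\Omega)}\le Ch\ell_h^{1/2}$. The constant is independent of $N$, of the distances between the points, and of their position relative to the mesh.*

For a fixed set $K_N$, testing with functions that separate its points also gives the rate $h\ell_h^{1/2}$ for the multipliers in total variation. The constant then depends on $K_N$, as in [14, Theorem 20].

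### 6.2. Discretized Constraints

The error splitting proposed in [14] also requires an estimate between $(\mathbb P)$ and $(\mathbb P^N)$. For this we need some smoothness of the constraints.

**Assumption 12.** The set $K$ is a finite union of cells $\Phi_j(\Sigma_j)$. Each $\Sigma_j$ is a closed simplex of dimension at most three and diameter at most $H\in(0,1]$. The maps $\Phi_j:\Sigma_j\to\mathbb R^3$ and the functions $u^\pm\circ\Phi_j$ are bounded by $L$ in $C^2(\Sigma_j)$. The set $K_N$ consists of the images of the vertices.

One example is a union of elements, faces and edges of $\mathcal T_h$, with $C^2$ bounds and $H=h$. In that case $(\mathbb P_h^N)$ is the usual scheme with nodal constraints. Curved bodies, surfaces and curves are also covered, and they need not be resolved by $\mathcal T_h$.

**Theorem 13.** *Under the hypotheses of Theorem 10 and Assumption 12, we have $\|\bar u-\bar u_N\|_X\le CH$ and*

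$$\|\bar u-\bar u_{N,h}\|_{H^1(\Omega)}+\|\bar u-\bar u_{N,h}\|_{L^\infty(\Omega_0)}+\|\bar q-\bar q_{N,h}\|_{L^p(\Omega)}\le C\big(H+h\ell_h^{1/2}\big).$$

*Here $C$ also depends on $L$, but not on the number of cells.*

*Proof.* Condition (2.1) holds on $K_N\subset K$, so Lemma 1 provides a multiplier $\bar\mu_N$ with $\|\bar\mu_N\|_{\mathcal M}\le C$. Since $\Delta^2|x|=-8\pi\delta_0$,

$$\bar u_N(x)=\frac1{8\pi\alpha}\int|x-y|\,d\bar\mu_N(y)+w(x),\qquad\alpha\Delta^2w=u^d-\bar u_N\ \text{ in }\Omega.$$

As $\|w\|\le C$, interior $H^4$ regularity gives $\|w\|_{C^2(\bar\Omega_0)}\le C$.

Let $x=\Phi_j(\xi)\in K$, and write $\xi=\sum_i\theta_i\xi_i$ as a convex combination of the vertices of $\Sigma_j$. Define

$$\mathcal E(v)=v(x)-\sum_i\theta_i\,v(\Phi_j(\xi_i)).$$

Taylor's formula gives $|\mathcal E(v)|\le CH^2\|D^2(v\circ\Phi_j)\|_{L^\infty(\Sigma_j)}$. Hence $|\mathcal E(w-u^\pm)|\le CH^2$.

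For $v=|\cdot-y|$, Lipschitz continuity gives $|\mathcal E(v)|\le CH$. If $|x-y|$ exceeds twice the diameter of the cell, Taylor's formula gives $|\mathcal E(v)|\le CH^2/|x-y|$. Thus $|\mathcal E(v)|\le CH^2/(H+|x-y|)$ for all $y\in\Omega_0$. Altogether,

$$|\mathcal E(\bar u_N-u^\pm)|\le\eta_{H,\nu}(x),\qquad\nu=C(|\bar\mu_N|+\delta_{y_0}).$$

Since $\bar u_N$ is feasible on $K_N$, it follows that

$$u^--\eta_{H,\nu}\le\bar u_N\le u^++\eta_{H,\nu}\quad\text{on }K.$$

Put $e=\bar u-\bar u_N$ and $\sigma=\bar\mu-\bar\mu_N$. Then $e\ge-\eta_{H,\nu}$ on the support of $\bar\mu^+$, and $e\ge0$ on the support of $\bar\mu_N^-$. The corresponding upper bounds hold on the supports of $\bar\mu^-$ and $\bar\mu_N^+$. So (5.4) and (5.5) hold with $r=0$ and $\varepsilon=H$, and Theorem 9 gives the first claim. The second follows by applying Theorem 10 to $K_N$. ∎

## 7. Sharpness and the Two-Dimensional Case

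Let $d\in\{2,3\}$. We fix the data

$$u^d=0,\qquad u^+\equiv-1,\qquad\text{no lower bound}.\tag{7.1}$$

The state $-2\zeta$ shows that (2.1) holds with one $\Lambda$ for all $K\subset\Omega_0$. A sufficiently negative constant lower bound would be inactive and could be added. We make three preparations.

**The state error controls the moments of the multiplier error.** Let $v\in C_c^\infty(\Omega)$. By (3.2) and $S^2\Delta^2v=v$,

$$\alpha(\bar u_h,\Delta^2v)=-\langle\lambda_h,v\rangle+\langle\lambda_h,(S^2-S_h^2)\Delta^2v\rangle.$$

Comparing with (2.2) and using (4.4), we obtain

$$|\langle\bar\mu-\bar\mu_h,v\rangle|\le C\|v\|_{H^4(\Omega)}\big(\|\bar u-\bar u_h\|+h^2\ell_h\big).\tag{7.2}$$

**Solutions for one constraint point.** Let $-\Delta_h$ be the inverse of $S_h$ on $V_h$, and set $a_h(u,v)=\alpha(\Delta_hu,\Delta_hv)+(u,v)$. For $y\in\Omega_0$, define $G_y\in W$ and $G_{y,h}\in V_h$ by

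$$a(G_y,v)=v(y)\quad\forall v\in W,\qquad a_h(G_{y,h},v_h)=v_h(y)\quad\forall v_h\in V_h.$$

The numbers $\gamma(y)=G_y(y)$ and $\gamma_h(y)=G_{y,h}(y)$ lie in $(0,C]$. For $K=\{y\}$, Lemmas 1 and 2 give

$$\bar u=-\frac{G_y}{\gamma(y)},\quad\bar\mu=\frac{\delta_y}{\gamma(y)},\qquad\bar u_h=-\frac{G_{y,h}}{\gamma_h(y)},\quad\bar\mu_h=\frac{\delta_y}{\gamma_h(y)}.\tag{7.3}$$

**The structure of $G_y$.** A fundamental solution of $\alpha\Delta^2$ is $-|x|/(8\pi\alpha)$ for $d=3$ and $|x|^2\ln|x|/(8\pi\alpha)$ for $d=2$. Let $P$ be its product with a smooth radial cutoff that equals one near $0$ and is supported in a ball of radius less than $\operatorname{dist}(\Omega_0,\partial\Omega)$. Then

$$(\alpha\Delta^2+1)P=\delta_0+\psi,\qquad\psi\in H^2(\mathbb R^d).$$

Define $\mathcal G:L^2(\Omega)\to W$ by $a(\mathcal Gf,v)=(f,v)$ for all $v\in W$. Interior regularity gives $\|\mathcal Gf\|_{C^2(\bar\Omega_0)}\le C\|f\|$. With $\psi_y=\psi(\cdot-y)$, we have

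$$G_y=P(\cdot-y)-\mathcal G\psi_y,\qquad\gamma(y)=-(\psi_y,G_y)=-\int_{\mathbb R^d}\psi P+(\psi_y,\mathcal G\psi_y).\tag{7.4}$$

The map $y\mapsto\psi_y\in L^2$ is $C^2$ with bounded derivatives. The same is therefore true of $\gamma$.

### 7.1. One Point in Three Dimensions

**Theorem 14.** *Let $d=3$, with the data (7.1). For every $h\le h_0$ there is $y\in\Omega_0$ such that, for $K=\{y\}$, we have $\|\bar u-\bar u_h\|\ge ch$.*

*Proof.* Take a mesh edge in $\Omega_0$, with endpoints $x_\pm$ and midpoint $x_0$. Then $G_{x_0,h}=\frac12(G_{x_+,h}+G_{x_-,h})$. Put $z_h=G_{x_+,h}-G_{x_-,h}$, and let $\varphi$ be the nodal basis function at $x_+$. We have $a_h(z_h,\varphi)=1$, and the inverse inequality gives $a_h(\varphi,\varphi)\le Ch^{-1}$. By the parallelogram law and the Cauchy–Schwarz inequality,

$$\gamma_h(x_+)+\gamma_h(x_-)-2\gamma_h(x_0)=\tfrac12a_h(z_h,z_h)\ge ch.$$

The same second difference of $\gamma$ is $O(h^2)$. So $|\gamma(y)-\gamma_h(y)|\ge ch$ for some $y\in\{x_-,x_0,x_+\}$. For this point, (7.3) and (7.2) with $v=\zeta$ give

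$$ch\le\Big|\frac1{\gamma(y)}-\frac1{\gamma_h(y)}\Big|\le C\big(\|\bar u-\bar u_h\|+h^2\ell_h\big).\qquad∎$$

**Remark 15.** In this example, $\bar q$ is a multiple of $|x-y|^{-1}$ plus a uniformly bounded function, and the coefficient is bounded away from zero. Scaling on an element containing $y$ shows that its $L^s$ distance from $V_h$ is at least $c_sh^{3/s-1}$ for $1\le s<3$ and small $h$. Thus the control estimate in Theorem 10 fails for exponents above $3/2$, and the order in $L^2$ is at most $1/2$. We do not decide the endpoint $p=3/2$, nor whether the factor $\ell_h^{1/2}$ can be removed.

### 7.2. Two Points in Two Dimensions

**Theorem 16.** *Let $d=2$, with the data (7.1). For every $h\le h_0$ there is a set $K\subset\Omega_0$ of two points such that $\|\bar u-\bar u_h\|\ge ch$.*

*Proof.* Let $x_0$ be the center of the inscribed disc of a triangle $T\subset\Omega_0$. Choose a diameter $[x_-,x_+]$ of this disc along which the affine function $G_{x_0,h}|_T$ is constant. Then $ch\le|x_\pm-x_0|\le h$.

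Consider the sets $K_\pm=\{x_0,x_\pm\}$. By Lemma 2, both have the same discrete solution

$$\bar u_h=-\beta G_{x_0,h},\qquad\bar\mu_h=\beta\delta_{x_0},\qquad\beta=1/\gamma_h(x_0)\ge c.$$

Write the continuous multipliers as $(s_\pm-t_\pm)\delta_{x_0}+t_\pm\delta_{x_\pm}$ with $0\le t_\pm\le s_\pm$. The continuous states are

$$\bar u_\pm=-s_\pm G_{x_0}-t_\pm(G_{x_\pm}-G_{x_0}).$$

Define $\theta$ by $\theta h=\max_\pm\|\bar u_\pm-\bar u_h\|+h^2\ell_h$. It suffices to show $\theta\ge c$. We apply (7.2) with $v=\zeta$ and with $v=\zeta(x)\,(x-x_0)\cdot(x_\pm-x_0)/|x_\pm-x_0|$. This gives

$$|s_\pm-\beta|\le C\theta h,\qquad t_\pm\le C\theta.$$

We may assume that $\theta$ is so small that $s_\pm-t_\pm>0$. Then $\bar u_\pm(x_0)=-1\ge\bar u_\pm(x_\pm)$. In other words,

$$-s_\pm D_\pm-t_\pm Q_\pm\le0,\tag{7.5}$$

where

$$D_\pm=G_{x_0}(x_\pm)-G_{x_0}(x_0),\qquad Q_\pm=(G_{x_\pm}-G_{x_0})(x_\pm)-(G_{x_\pm}-G_{x_0})(x_0).$$

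Let $P_0=P(x_\pm-x_0)$, so that $ch^2\ell_h\le-P_0\le Ch^2\ell_h$. From (7.4) and $\|\psi_{x_\pm}-\psi_{x_0}\|\le Ch$ we obtain

$$|D_\pm|\le Ch,\qquad D_++D_-=2P_0+O(h^2),\qquad Q_\pm=-2P_0+O(h^2).$$

Adding the two inequalities (7.5) yields

$$ch^2\ell_h\le-\beta(D_++D_-)\le\sum_\pm\big(|s_\pm-\beta||D_\pm|+t_\pm Q_\pm\big)\le C\theta h^2\ell_h.$$

Hence $\theta\ge c$. ∎

For these pairs of points, the constant in (1.1) must be at least $ch^{-1}\ell_h^{-3}$. On the other hand, the control estimate [14, Theorem 17] implies the uniform bound $Ch\ell_h^{3/2}$ for the state when $d=2$. So in both dimensions, the worst $L^2$ error of the state over all finite constraint sets in $\Omega_0$ is of order $h$, up to logarithms.
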